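\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[letterpaper]{geometry}

\newcommand{\G}{\mathscr G}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\bp}[1]{\mathbb P\left(#1\right)}
\newcommand{\one}{\mathbf 1}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{utheorem}{Theorem}
\renewcommand{\theutheorem}{\Alph{utheorem}}
\theoremstyle{definition}
\newtheorem{remark}[equation]{Remark}
\newtheorem{definition}[equation]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Moment comparison in metric semigroups]{A short proof of moment
comparison\\ in metric semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khare and Rajaratnam compared the $L^q$ and $L^p$ norms of the maximal
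partial product of independent random variables in a separable abelian
metric semigroup, up to terms involving the largest step. Their bound
holds for $q \ge p \ge p_0 > 0$, grows at the optimal rate $q/\log q$,
and extends a Banach space theorem of Hitczenko and Montgomery-Smith.
We give a short, self-contained proof of the full statement, which does
not need commutativity. It uses one stopping time, started at an index
that maximizes a weighted moment. The same estimate yields their
integrability criterion for almost surely bounded partial products.
\end{abstract}
\maketitle

\section{Introduction and main results}

This note gives a simpler proof of the two main theorems of Khare and
Rajaratnam \cite{KR} on products of independent random variables. We
work in their framework.

\begin{definition}
A \emph{metric semigroup} is a semigroup $\G$ with a metric $d$ such that
$d(ac,bc) = d(a,b) = d(ca,cb)$ for all $a,b,c \in \G$.
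\end{definition}

Normed spaces and groups with a bi-invariant metric are examples.
Throughout, $\G$ is separable, $z_0, z_1 \in \G$ are fixed, and $X_1,
X_2, \dots$ are independent $\G$-valued random variables. Put
\begin{equation}\label{Enot}
S_j := X_1 \cdots X_j, \quad
U_n := \max_{1 \le j \le n} d(z_1, z_0 S_j), \quad
Y_j := d(z_0, z_0 X_j), \quad
M_n := \max_{1 \le j \le n} Y_j.
\end{equation}
For a random variable $V \ge 0$ and $0 < q < \infty$, write $\|V\|_q :=
\E[V^q]^{1/q} \in [0,\infty]$. The problem is to bound $\|U_n\|_q$ by a
lower moment $\|U_n\|_p$ and the largest step $M_n$, uniformly in $n$,
in $\G$, and in the laws of the $X_j$.

\subsection{Motivations}

For sums in Banach spaces, Hoffmann-J{\o}rgensen \cite{HJ} obtained such
bounds by stopping the walk when it first becomes large and then
restarting it. This argument is short, and it can be made to give
constants of order $q$; see \cite[Chapter 1]{KW} and \cite[\S 1.2]{dG}.
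The optimal order is $q/\log q$. It was found by Johnson, Schechtman and
Zinn \cite{JSZ} for real variables. In Banach spaces it was proved by
Talagrand \cite{Ta} using isoperimetry, and again by Kwapie\'n and Szulga
\cite{KS} using hypercontractivity. These proofs use the linear
structure.

Theorem~\ref{TB} below is more precise: it tracks the dependence on $p$,
and the coefficient of $\|M_n\|_q$ in its first inequality stays bounded
as $q \to \infty$. The only earlier proof of it that we know is that of
Hitczenko and Montgomery-Smith \cite{HM}, adapted to semigroups in
\cite{KR3,KR}. It has four stages.
\begin{enumerate}
\item A sum over $K$ successive stopping times gives a tail inequality of
Klass--Nowicki type \cite{KN}, with a factor $1/K!$.
\item Inverting this inequality and choosing $K$ compares quantiles of
$U_n$.
\item The variables are truncated. The large part is decomposed by the
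number of large steps, and compared with a disjoint sum.
\item The quantile bounds for the small part are integrated, giving a
two-sided moment estimate. This is combined with stage (2).
\end{enumerate}
Our aim is to show that a single restart suffices, provided that the walk
is observed from a well-chosen starting index. All four stages can then
be dropped.

\subsection{Organization and results}

Section~\ref{Sdiam} proves one inequality for the diameter of the walk,
Theorem~\ref{Tkey}. Section~\ref{Smom} deduces the two results below,
which are lettered as in \cite{KR}. Apart from independence, the proofs
use only Markov's and Minkowski's inequalities, monotone convergence, and
calculus.

The first result is qualitative.

\begin{utheorem}\label{TA}
Let $A$ be $\N$ or $\{1, \dots, N\}$, and let $(X_n)_{n \in A}$ be
independent random variables in a separable metric semigroup. Set $U_A :=
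\sup_{n \in A} U_n$ and $M_A := \sup_{n \in A} M_n$, and assume that $U_A
< \infty$ almost surely. Then for every $p \in (0,\infty)$,
\[
\E[M_A^p] < \infty \quad \Longleftrightarrow \quad \E[U_A^p] < \infty.
\]
\end{utheorem}

The Banach space case is \cite[Theorem 3.1]{HJ}. The second result, which
is our main concern, involves quantiles.

\begin{definition}
The \emph{decreasing rearrangement} of a random variable $V$ with values
in $[0,\infty)$ is $V^*(\eta) := \sup \{ y \ge 0 : \bp{V > y} > \eta \}$
for $0 < \eta < 1$, where $\sup \emptyset := 0$.
\end{definition}

\begin{utheorem}\label{TB}
For every $p_0 > 0$ there is a constant $c = c(p_0)$ with the following
property. Let $X_1, \dots, X_n$ be independent random variables in a
separable metric semigroup, let $q \ge p \ge p_0$, and let $\epsilon \in
(-q, \log 16]$. Then
\begin{equation}\label{EB1}
\|U_n\|_q \le c\, \frac{q}{\max(p, \log(\epsilon+q))}
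\Big( \|U_n\|_p + M_n^*(e^{-q}/8) \Big) + c\, \|M_n\|_q.
\end{equation}
If also $\epsilon \ge \min(1, e - p_0)$, then the right side of
\eqref{EB1} is at most
\begin{equation}\label{EB2}
c' \frac{q}{\max(p, \log(\epsilon+q))} \big( \|U_n\|_p + \|M_n\|_q \big),
\end{equation}
where
\[
c' := c \left( 8^{1/p_0} e + \max \Big( 1,
\frac{\log(\epsilon+p_0)}{p_0} \Big) \right).
\]
\end{utheorem}

Evaluating $c'$ at $\epsilon = \log 16$ gives a constant that depends
only on $p_0$ and works for every admissible $\epsilon$. In \cite{KR},
Theorem~\ref{TB} is stated for abelian $\G$. Its Banach space form is due
to \cite{HM}.

Several ingredients of our proof are borrowed. Restarting the walk and
absorbing the remainder into the left side is the classical method
recalled above. Independence estimates like \eqref{Esub} below underlie
the factorial and Poisson-type bounds of \cite{KN,KN2,HM}. Separating the
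steps at a quantile of order $e^{-q}$ comes from \cite{HM}. The step that
we have not seen in this subject is the extremal choice \eqref{Echoice}
of the starting index. It is analogous to Bielecki's use \cite{Bi} of a
weighted supremum norm to make an integral operator contractive.

\section{A moment inequality for the diameter}\label{Sdiam}

Fix $n$, and consider the walk $W_0 := z_0$, $W_j := z_0 S_j$. The
diameters of its segments are
\[
D_{i,j} := \max_{i \le k \le l \le j} d(W_k, W_l) \quad (0 \le i \le j
\le n), \qquad D := D_{0,n}.
\]
This section is devoted to the following estimate.

\begin{theorem}\label{Tkey}
Let $X_1, \dots, X_n$ be independent random variables in a separable
metric semigroup. Suppose that $0 < p \le q < \infty$ and $t \in
[0,\infty)$ satisfy $\bp{D > t} \le e^{-p}/2$. Then for every $s \in
[0,\infty]$,
\[
\big\| D\, \one_{\{M_n \le s\}} \big\|_q \le C_q\,
\frac{q}{\max(p, \log(1+q))}\, \big\| t + \min(M_n, s) \big\|_q,
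\]
where $C_q := 2 \max(2, 2^{1/q})$.
\end{theorem}

Since $d(ab,a'b') \le d(a,a') + d(b,b')$, multiplication is continuous.
Together with separability, this makes all of the quantities above
measurable. The semigroup structure is otherwise needed only in the next
lemma.

\begin{lemma}\label{Lbasic}
The variable $D_{i,j}$ is a function of $X_{i+1}, \dots, X_j$. Moreover,
for $0 \le i < j \le n$ we have $Y_j = d(W_{j-1}, W_j)$ and
\begin{equation}\label{Esplit}
D_{i,n} \le D_{i,j-1} + Y_j + D_{j,n}.
\end{equation}
\end{lemma}

\begin{proof}
As observed in \cite{KR3}, invariance gives $d(a,ab) = d(ab,ab^2) =
d(b,b^2)$, which does not depend on $a$. Hence $d(W_k,W_l) = d(z_0, z_0
X_{k+1} \cdots X_l)$ for $k<l$, and the first two assertions follow. For
\eqref{Esplit}, let $i \le k \le l \le n$. If $l < j$ or $k \ge j$, then
$d(W_k,W_l)$ is at most $D_{i,j-1}$ or $D_{j,n}$, respectively.
Otherwise, use the triangle inequality along $W_k, W_{j-1}, W_j, W_l$.
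\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tkey}]
Put $L := \max(p, \log(1+q))$, so that $0 < L \le q$. Put $\xi := t +
\min(M_n,s)$; we may assume that $\|\xi\|_q < \infty$. For $0 \le j \le
n$, let
\[
Z_j := D_{j,n}\, \one_{\{Y_k \le s \text{ for all } j < k \le n\}},
\qquad g_j := \bp{D_{j,n} \le t}.
\]
We must bound $\|Z_0\|_q$. Each $\|Z_j\|_q$ is finite because $Z_j \le n
\xi$, and $g_j \ge 1 - e^{-p}/2 \ge 1/2$ because $D_{j,n} \le D$. Fix an
index $i$ such that
\begin{equation}\label{Echoice}
g_i \|Z_i\|_q = \max_{0 \le j \le n} g_j \|Z_j\|_q.
\end{equation}
In particular, $\|Z_0\|_q \le 2 \|Z_i\|_q$.

Let $\tau$ be the least $j \in \{i+1, \dots, n\}$ with $D_{i,j} > t$, and
let $\tau = \infty$ if there is none. Then
\begin{equation}\label{Erestart}
Z_i \le \xi + R, \qquad \text{where } R := \sum_{j=i+1}^n
\one_{\{\tau = j\}} Z_j.
\end{equation}
Indeed, $Z_i \le t$ if $\tau = \infty$. If $\tau = j$ and $Z_i \neq 0$,
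then $D_{i,j-1} \le t$, $Y_j \le \min(M_n,s)$ and $D_{j,n} = Z_j$, so
\eqref{Esplit} applies.

For $i \le j \le n$, put $h_j := \bp{\tau > j} = \bp{D_{i,j} \le t}$.
These numbers decrease from $h_i = 1$ to $h_n = g_i$. The variables
$D_{i,j}$ and $D_{j,n}$ are independent, and both are at most $D_{i,n}$.
Therefore
\begin{equation}\label{Esub}
g_i \le h_j\, g_j.
\end{equation}
By \eqref{Echoice} and \eqref{Esub}, $g_j \|Z_j\|_q \le g_i \|Z_i\|_q \le
h_j g_j \|Z_i\|_q$. Thus $\|Z_j\|_q \le h_j \|Z_i\|_q$. The event $\{\tau
= j\}$ depends only on $X_{i+1}, \dots, X_j$, so it is independent of
$Z_j$. Hence
\[
\E[R^q] = \sum_{j=i+1}^n (h_{j-1} - h_j)\, \E[Z_j^q]
\le \E[Z_i^q] \sum_{j=i+1}^n (h_{j-1} - h_j)\, h_j^q
\le \E[Z_i^q] \int_{g_i}^1 x^q\, dx,
\]
the last sum being a lower Riemann sum. The integral is at most $1 - g_i
\le e^{-p}/2$, and it is also at most $1/(1+q)$. So
\begin{equation}\label{Econtract}
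\E[R^q] \le \min(e^{-L}, 1/2)\, \E[Z_i^q].
\end{equation}

It remains to absorb $R$ in \eqref{Erestart}. If $q \ge 1$, Minkowski's
inequality gives $\|Z_i\|_q \le \|\xi\|_q + e^{-L/q} \|Z_i\|_q$. Since $1
- e^{-x} \ge x/2$ on $[0,1]$, we get $\|Z_i\|_q \le 2 (q/L) \|\xi\|_q$.
If $q < 1$, subadditivity of $x \mapsto x^q$ gives $\E[Z_i^q] \le
\E[\xi^q] + \frac12 \E[Z_i^q]$, so $\|Z_i\|_q \le 2^{1/q} \|\xi\|_q \le
2^{1/q} (q/L) \|\xi\|_q$. In both cases the theorem follows from
$\|Z_0\|_q \le 2\|Z_i\|_q$.
\end{proof}

\begin{remark}
Without the weights $g_j$ in \eqref{Echoice}, the integrand $x^q$ would
be replaced by $1$, and the argument would give only the factor $q/p$.
The logarithmic gain comes entirely from $\int_0^1 x^q\, dx = 1/(1+q)$.
\end{remark}

\section{Moments of products of independent random variables}\label{Smom}

\subsection{The integrability criterion}

\begin{proof}[Proof of Theorem~\ref{TA}]
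Let $D_A := \sup_{n \in A} D_{0,n}$ and $\rho := d(z_0,z_1)$. By
Lemma~\ref{Lbasic} and the triangle inequality,
\[
M_A \le D_A \le 2(U_A + \rho), \qquad U_A \le D_A + \rho.
\]
This gives the backward implication. It also shows that $D_A < \infty$
almost surely, so there is a finite $t \ge 0$ with $\bp{D_A > t} \le
e^{-p}/2$. Theorem~\ref{Tkey}, with $q = p$ and $s = \infty$, gives
$\|D_{0,n}\|_p \le C_p \|t + M_A\|_p$ for all $n \in A$. By monotone
convergence the same bound holds for $\|D_A\|_p$, which proves the
forward implication.
\end{proof}

\subsection{Comparison of $L^p$ norms}

In this subsection, $\lesssim$ denotes an inequality up to a factor
depending only on $p_0$. Put $b := 8^{1/p_0} e$. For random variables $V,
V'$ with values in $[0,\infty)$ and $r \ge p_0$, we have $\|V+V'\|_r
\lesssim \|V\|_r + \|V'\|_r$, and Markov's inequality gives
\begin{equation}\label{Emarkov}
\bp{V > b \|V\|_r} \le e^{-r}/8.
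\end{equation}
Also, since $y \mapsto \bp{V>y}$ is nonincreasing and right-continuous,
\begin{equation}\label{Equant}
V^*(\eta) \le y \quad \Longleftrightarrow \quad \bp{V > y} \le \eta
\qquad (y \ge 0).
\end{equation}

We apply Theorem~\ref{Tkey} twice: first on the event that no step is
large, and then without this restriction.

\begin{proof}[Proof of Theorem~\ref{TB}]
We may assume that $\|U_n\|_p$ and $\|M_n\|_q$ are finite. Set
\[
u := b \|U_n\|_p, \qquad s := M_n^*(e^{-q}/8), \qquad
L := \max(p, \log(1+q)).
\]
By \eqref{Emarkov} and \eqref{Equant}, the event $\{U_n \le u,\ M_n \le
s\}$ has probability at least $1 - e^{-p}/4 > 0$. On this event, all of
$W_0, \dots, W_n$ lie within distance $u+s$ of $z_1$; for $W_0$, use
$d(z_1,W_0) \le d(z_1,W_1) + Y_1$. As $W_0 = z_0$ is not random, we
conclude that
\[
d(z_1,z_0) \le u+s, \qquad \bp{D > 2(u+s)} \le e^{-p}/4.
\]
Let $Z := D\, \one_{\{M_n \le s\}}$. Theorem~\ref{Tkey} with $t = 2(u+s)$
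gives
\[
\|Z\|_q \lesssim \frac{q}{L}\, (u+s).
\]

Next, \eqref{Emarkov} and \eqref{Equant} show that
\[
\bp{D > b\|Z\|_q} \le \bp{Z > b\|Z\|_q} + \bp{M_n > s} \le e^{-q}/4.
\]
So Theorem~\ref{Tkey} applies with $(q,\ b\|Z\|_q,\ \infty)$ in place of
$(p,t,s)$. The fraction in that theorem is now $1$, and we get $\|D\|_q
\lesssim \|Z\|_q + \|M_n\|_q$. Since $U_n \le d(z_1,z_0) + D \le u + s +
D$ and $q/L \ge 1$, it follows that
\begin{equation}\label{Emain}
\|U_n\|_q \lesssim \frac{q}{L} \big( \|U_n\|_p + s \big) + \|M_n\|_q.
\end{equation}

Only the parameter $\epsilon$ remains to be handled. Put $L_\epsilon :=
\max(p, \log(\epsilon+q))$. Since $\epsilon < 3$, we have
$\log(\epsilon+q) \le 2 + \log(1+q)$. As $L \ge p_0$, this gives
$L_\epsilon \le (1 + 2/p_0) L$. Hence \eqref{Emain} implies \eqref{EB1}.

Finally, suppose that $\epsilon \ge \min(1, e-p_0)$, and put $\kappa :=
\max(1, \log(\epsilon+p_0)/p_0)$. Then $\epsilon + p_0 > 1$, so
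\[
\log(\epsilon+q) \le \log(\epsilon+p_0) + (q - p_0) \le \kappa q.
\]
Also $p \le \kappa q$, and thus $1 \le \kappa q / L_\epsilon$. Moreover
$s \le b \|M_n\|_q$ by \eqref{Emarkov} and \eqref{Equant}. The right side
of \eqref{EB1} is therefore at most
\[
c\, \frac{q}{L_\epsilon} \big( \|U_n\|_p + (b + \kappa) \|M_n\|_q \big).
\]
This is at most \eqref{EB2}, because $c' = c(b+\kappa)$ and $b + \kappa
\ge 1$.
\end{proof}

\begin{remark}
Invariance of $d$ was used only for measurability and to show that
$d(a,ab)$ does not depend on $a$. So Theorems~\ref{TA}, \ref{TB} and
\ref{Tkey} hold in any separable metric space with a Borel measurable
associative product for which $d(a,ab)$ does not depend on $a$. Connected
Lie groups with a left-invariant Riemannian metric are examples. This
one-sided condition was singled out by Khare \cite{Kh}, who extended
Theorem~\ref{TA} and stages (1) and (2) of the earlier proof to
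left-invariant metric semigroups satisfying it.
\end{remark}

\end{document}
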